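\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref,thm-restate}
\usepackage[capitalize,nameinlink]{cleveref}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lc}{\mathord{\sqcap}}

\title{On the Approximability of the One-Sided Code Sparsifier Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of coordinates of a linear code is \emph{$\alpha$-thin} if it carries at most an $\alpha$ fraction of the weight of every codeword. The complements of the $\frac12$-thin sets are the one-sided $\frac12$-sparsifiers, and Grigorescu and Moayyedi (arXiv:2510.03184) showed that finding an optimal one is NP-hard. We give approximation algorithms. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a $\frac12$-thin set of size $\Omega(r(r/n)^{1+\epsilon})$ in any linear code of length $n$ and redundancy $r$, over any finite field. This is within a constant factor of the largest such set when the rate is bounded away from $1$, and within $O(n^{1/2+\epsilon})$ for all codes. The algorithm works for every matroid given by a rank oracle, and in that model we prove that the exponent $\frac12$ is optimal. For each fixed $\alpha$, we also determine the exact rate below which every code has an $\alpha$-thin set of linear size. The main tool is a dimension-free counting theorem: every code can be punctured at $\delta n$ or fewer coordinates so that each coordinate lies in at most $(32/\delta)^{w-1}$ minimal supports of size $w$, for all $w$.
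\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calC\subseteq\FF_q^n$ be a linear code of dimension $k$ and \emph{redundancy} $r=n-k$, and let $\alpha\in(0,1)$. A set $T\subseteq[n]$ is \emph{$\alpha$-thin} if $\wt(c_T)\le\alpha\cdot\wt(c)$ for all $c\in\calC$, where $c_T$ is the projection of $c$ onto $T$. Equivalently, $[n]\setminus T$ is an unweighted \emph{one-sided $(1-\alpha)$-sparsifier}: it keeps at least a $1-\alpha$ fraction of every weight. For the cut space of a graph, thin sets are thin subgraphs.

Code sparsification originates with Khanna, Putterman and Sudan~\cite{KPS24,KPS25}, whose weighted sparsifiers shorten a code when $n$ is much larger than $k$. Oveis Gharan and Sahami~\cite{GS25} proved that every binary linear code has a $\frac12$-thin set of size $n/2-O(\sqrt{kn})$, and pointed out that their proof is not algorithmic. Grigorescu and Moayyedi~\cite{GM25} introduced the corresponding optimization problem for $q=2$ and $\alpha=\frac12$, and proved it $\NP$-hard. Like them, we measure a solution by the number of coordinates it removes.

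\begin{quote}
\underline{Largest $\alpha$-Thin Set Problem}\\
\textbf{Instance:} A generator matrix for a linear code $\calC\subseteq\FF_q^n$.\\
\textbf{Output:} An $\alpha$-thin set $T\subseteq[n]$. It is a \emph{$\gamma$-approximation} if $\gamma|T|\ge\OPT_\alpha$, where $\OPT_\alpha$ is the largest size of an $\alpha$-thin set.
\end{quote}

For binary codes, the $\frac12$-thin sets are the supports of the words of least weight in their cosets~\cite[Theorem~4]{GM25}, so $\OPT_{1/2}$ is the covering radius. Guruswami, Micciancio and Regev~\cite{GMR05} showed that this number is $\NP$-hard to approximate within any constant.\footnote{Theorem~2 of~\cite{GM25} also states conditional hardness of the search problem for factors up to $n^{c/\log\log n}$. The reduction given there does not establish this. It answers NO only when the subroutine returns a thin set in the coset of the target. A $2$-approximate subroutine can avoid that coset by dropping one coordinate from an optimal set of size at least $2$, and then every instance with a positive distance bound is answered YES. Our results neither use nor contradict the statement.} They also showed that $r$ approximates it within $O(\log n)$, but that counting argument produces no thin set. In matroid theory, a set containing at most half of every circuit is called a \emph{join}. Frank~\cite{Fra93} found largest joins of graphic matroids in polynomial time, and Bai, B\'erczi and Nalam~\cite{BBN26} recently proved hardness for cographic matroids, which is the case of thin subgraphs. We know of no earlier algorithm with ratio $n^{1-\Omega(1)}$ for general codes, or with constant ratio at every fixed rate.

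Our main result is the following. Throughout, the algorithms are randomized, succeed with high probability, and do not certify their output.

\begin{restatable}[Finding $\frac12$-thin sets]{theorem}{thmmain}\label{thm:main}
For every fixed $\epsilon>0$ there are a constant $c_\epsilon>0$ and a randomized polynomial-time algorithm that, given a linear code of length $n$ and redundancy $r$ over any finite field, finds a $\frac12$-thin set of size at least
\[c_\epsilon\, r\,(r/n)^{1+\epsilon}.\]
The same holds for every $n$-element matroid of rank $r$ given by a rank oracle.
\end{restatable}

Thin sets of matroids are defined in \cref{sec:prelims}. No thin set has more than $r$ elements, which leads to the following guarantees.

\begin{restatable}{corollary}{cormain}\label{cor:main}
For every fixed $\epsilon>0$, the following can be found in randomized polynomial time.
\begin{enumerate}
\item A $\frac12$-thin set of a given linear code within a factor $O(n^{1/2+\epsilon})$ of the largest, and within a factor $O((1-R)^{-1-\epsilon})$ if the code has rate $R<1$.
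\item A $\frac12$-thin subgraph of a given graph within an absolute constant factor of the largest.
\item A one-sided $\frac12$-sparsifier of a given linear code of size at most $2-c$ times the minimum, for an absolute constant $c>0$.
\end{enumerate}
\end{restatable}

By~\cite{GMR05}, some dependence on the rate is necessary in the first item unless $\NP\subseteq\BPP$. The third item improves on the trivial factor $2$ noted in~\cite{GM25}. The method also applies to other values of $\alpha$, where the description by cosets is not available.

\begin{restatable}[Finding $\alpha$-thin sets]{theorem}{thmalpha}\label{thm:alpha}
Fix $\alpha\in(0,1)$ and let $g=\lceil1/\alpha\rceil-1$. There are a constant $c_\alpha>0$ and a randomized polynomial-time algorithm that, given a linear code of length $n$ and dimension $k$ over any finite field, finds an $\alpha$-thin set of size at least
\[c_\alpha\, s\,(s/n)^{2/\alpha},\qquad\text{where } s=\max\{\OPT_\alpha,\ n-gk\}.\]
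\end{restatable}

Thus an $\alpha$-thin set of linear size can be found whenever one exists, and one exists at every fixed rate below $1/g$. This threshold is exact: a direct sum of repetition codes of length $g$ has rate $1/g$ and no nonempty $\alpha$-thin set.

For algorithms that work on all matroids, \cref{thm:main} is optimal up to a factor $n^{O(\epsilon)}$.

\begin{restatable}[Rank-oracle lower bound]{theorem}{thmlower}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $a,\epsilon>0$. Let $n$ be sufficiently large and $1\le r\le n/5$. Suppose that a randomized algorithm makes at most $n^a$ rank queries and, on every $n$-element matroid of rank $r$, outputs an $\alpha$-thin set with probability at least $2/3$. Then on the uniform matroid of rank $r$, for which $\OPT_\alpha=\lfloor\alpha(r+1)\rfloor$, its output has fewer than
\[n^\epsilon\max\{1,\ n(r/n)^{1/\alpha}\}\]
elements with probability greater than $1/2$.
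\end{restatable}

Taking $\alpha=\frac12$ and $r=\lfloor\sqrt n\rfloor$ shows that the optimal exponent of the approximation ratio in the oracle model is exactly $\frac12$. The same proofs give this exponent for the largest join. The hard matroids need not be representable, and we do not prove a matching hardness result for explicitly given codes.

The algorithms rest on a structural theorem (\cref{thm:structure}). After a $\delta$ fraction of the coordinates is punctured, the minimal supports of any code obey the same counting bound as the connected subgraphs of a graph of degree $O(1/\delta)$. The closest earlier results that we know are Karger's bound on small cuts~\cite{Kar93} and its extensions to codes~\cite{KPS24} and submodular functions~\cite{Qua24}. In those bounds the base of the exponential grows with the size of the instance, whereas constant approximation ratios require a base that does not. For infinite graphs, exponential bounds on minimal cutsets are studied by Easo, Severo and Tassion~\cite{EST24}.

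\subsection{Preliminaries}\label{sec:prelims}

We use standard facts about matroids from~\cite{Oxl11}. The matroid $M(\calC)$ of a code is the column matroid of a parity-check matrix. It has rank $r$, its circuits are the minimal supports of nonzero codewords, and contracting a set $U$ corresponds to puncturing $\calC$ at $U$. A set is \emph{cyclic} if it is a union of circuits.

\begin{definition}
A set $T$ is \textbf{$\alpha$-thin} in a matroid if $|T\cap Y|\le\alpha|Y|$ for every cyclic set $Y$.
\end{definition}

For $M(\calC)$ this agrees with the earlier definition. In one direction, the support of a codeword is cyclic. In the other, a cyclic set $Y$ is the support of a subcode. A random word of that subcode is nonzero at each coordinate of $Y$ with probability $1-1/q$, so averaging $\wt(c_T)\le\alpha\wt(c)$ gives $|T\cap Y|\le\alpha|Y|$.

The \emph{local connectivity} of two sets, not necessarily disjoint, is
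\[\lc(X,Y)=\rk X+\rk Y-\rk(X\cup Y).\]
It is nondecreasing in each argument and lies between $0$ and $|Y|$. A nonempty set $D$ is \emph{connected} if $\lc(P,D\setminus P)\ge1$ for every nonempty proper subset $P$ of $D$. Circuits are connected. If $D$ is connected and $|D|\ge2$, then each element of $D$ lies in a circuit contained in $D$. The maximal connected subsets of a set $X$ are its \emph{components}. They partition $X$, rank is additive over them, and they can be computed in polynomial time.

A \emph{conflict} of $T$ is a connected set $D$ with $|D|\ge2$ and $|T\cap D|>\alpha|D|$.

\begin{lemma}\label{lem:basic}
Let $M$ be a matroid of rank $r$.
\begin{enumerate}
\item Every $\alpha$-thin set is independent, so $\OPT_\alpha\le r$.
\item Every $\alpha$-thin set of a contraction $M/U$ is $\alpha$-thin in $M$.
\item A set that contains no loop and has no conflict is $\alpha$-thin.
\end{enumerate}
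\end{lemma}
\begin{proof}
The first item holds because $\alpha<1$. For the second, if $Y$ is cyclic in $M$ then $Y\setminus U$ is cyclic in $M/U$. For the third, each component of a cyclic set is a loop or has at least two elements, and we sum over the components.
\end{proof}

Deleting a loop is the same as contracting it, so the second item also covers the removal of loops.

When we say that a polynomial-time algorithm succeeds \emph{with high probability}, we mean that for any given $\zeta>0$ it fails with probability at most $\zeta$, in time polynomial in the input size and $1/\zeta$. The polynomial may depend on the fixed parameters $\epsilon$ and $\alpha$. Sampling probabilities may be rounded down to powers of $2$, which changes only constants. We need one outside result.

\begin{theorem}[{Anari, Liu, Oveis Gharan and Vinzant~\cite[Corollary~1.4]{ALOV19}}]\label{thm:alov}
Given an independence oracle for an $n$-element matroid, its number of bases can be estimated within a factor $1\pm\eta$, with failure probability at most $\zeta$, in time polynomial in $n$, $1/\eta$ and $\log(1/\zeta)$.
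\end{theorem}

Applied to truncations, this estimates the number of independent sets of each size.

\subsection{Organization}

\Cref{sec:structure} proves the structural theorem and makes it algorithmic. \Cref{sec:main} deduces \cref{thm:main}, \cref{cor:main} and \cref{thm:alpha}. \Cref{sec:lower} proves \cref{thm:lower}.

\section{Connected Sets After Contraction}\label{sec:structure}

\begin{definition}
A matroid is \textbf{$\Delta$-bounded} if, for every $w\ge1$, each element lies in at most $\Delta^{w-1}$ connected sets of size $w$.
\end{definition}

\begin{theorem}\label{thm:structure}
Let $M$ be a matroid on $n$ elements and let $\delta\in(0,1]$.
\begin{enumerate}
\item There is an independent set $U$ with $|U|\le\delta n$ such that $M/U$ is $(32/\delta)$-bounded.
\item Given a rank oracle, a randomized polynomial-time algorithm finds, with high probability, an independent set $U$ with $|U|\le\delta n$ such that $M/U$ is $O(\delta^{-1}\log^2(2/\delta))$-bounded.
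\end{enumerate}
\end{theorem}

We split each connected set into independent layers, and show that few sets can be built from layers of a certain kind, called light. Any other layer lowers a potential so much that we can afford to contract it. This gives the first item. For the second, we show that it suffices to look for such layers inside random samples.

For the rest of the section put
\[\lambda=\delta/2,\qquad \beta=\lambda/16,\qquad \theta=\beta/2,\qquad
Z(N)=\sum_{I\text{ independent in }N}\lambda^{|I|}.\]

\begin{definition}
Let $Q$ be an independent set of a matroid $N$. We call $Q$
\begin{itemize}
\item \textbf{light} if $Z(N/Q)\ge4^{-|Q|}Z(N)$;
\item \textbf{heavy} if $Q\ne\emptyset$ and $Z(N/Q)\le2^{-|Q|}Z(N)$;
\item \textbf{attached} to a set $J$ if $\lc(Q-x,J)<\lc(Q,J)$ for every $x\in Q$.
\end{itemize}
A \textbf{layering} of a set $D$ from $a\in D$ is an ordered partition $Q_0=\{a\},Q_1,\dots,Q_m$ of $D$ in which each layer $Q_i$, $i\ge1$, is independent and attached to $Q_{i-1}$. The set $D$ is \textbf{tame at $a$} if it has such a layering with $Q_1,\dots,Q_m$ all light.
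\end{definition}

Every independent set is light or heavy. The two ranges overlap so that an approximate count can classify a set correctly.

\begin{lemma}\label{lem:layer}
Every connected set $D$ has a layering from each $a\in D$, and one can be computed in polynomial time.
\end{lemma}
\begin{proof}
Given $Q_0,\dots,Q_i$, let $R_i=D\setminus(Q_0\cup\dots\cup Q_i)$. By greedy deletion, choose a minimal $Q_{i+1}\subseteq R_i$ with $\lc(Q_{i+1},Q_i)=\lc(R_i,Q_i)$. Minimality makes $Q_{i+1}$ attached to $Q_i$. It also makes $Q_{i+1}$ independent, because removing an element spanned by the others does not change $\lc$. Stop at the first $m$ with $Q_{m+1}=\emptyset$.

It remains to show that $R_m=\emptyset$. Put $P_i=Q_i\cup\dots\cup Q_m$ and $P_{m+1}=\emptyset$. Since $Q_{i+1}\subseteq P_{i+1}\subseteq R_i$, we have $\lc(P_{i+1},Q_i)=\lc(R_i,Q_i)$. As $R_i=P_{i+1}\cup R_m$, this reads
\[\rk P_i-\rk P_{i+1}=\rk(P_i\cup R_m)-\rk(P_{i+1}\cup R_m).\]
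Summing over $0\le i\le m$ gives $\lc(P_0,R_m)=0$. Since $D$ is connected and $a\in P_0$, the set $R_m$ is empty.
\end{proof}

The next lemma is used twice. Its proof follows Karger's method of counting objects as the possible outputs of a random process~\cite{Kar93}; compare~\cite{KPS24,Qua24}.

\begin{lemma}\label{lem:critical}
Let $\Omega$ be finite and let $f:2^\Omega\to\{0,1,\dots,d\}$ be nondecreasing and supermodular. Call $X\subseteq\Omega$ \emph{critical} if $f(X-x)<f(X)$ for all $x\in X$. Then
\[\sum_{X\text{ critical}}2^{-|X|}\le2^d.\]
\end{lemma}
\begin{proof}
Start with $W=\Omega$ and scan the elements in a fixed order. At $x$, if $f(W-x)=f(W)$, delete $x$ from $W$. Otherwise toss a fair coin, and delete $x$ only on heads.

Fix a critical $X$, and consider the run in which a toss shows tails exactly when its element is in $X$. As long as $W\supseteq X$, each $x\in X$ satisfies
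\[f(W)-f(W-x)\ge f(X)-f(X-x)>0,\]
so it receives a toss and is kept. This run therefore ends with $W=X$. It has $|X|$ tails, and at most $d$ heads because each head lowers $f(W)$. So the process outputs $X$ with probability at least $2^{-|X|-d}$, and these probabilities sum to at most $1$.
\end{proof}

\begin{lemma}\label{lem:tame}
For every matroid $N$ and every element $a$,
\[\sum_{D\text{ tame at }a}\beta^{|D|-1}\le2.\]
\end{lemma}
\begin{proof}
Choose an independent set $I$ with probability $\lambda^{|I|}/Z(N)$. For a light set $Q$,
\[\Pr[Q\subseteq I]=\lambda^{|Q|}\,Z(N/Q)/Z(N)\ge(\lambda/4)^{|Q|}.\]
Fix a set $J$. On the subsets of $I$, the function $Q\mapsto\lc(Q,J)=|Q|+\rk J-\rk(Q\cup J)$ is nondecreasing, supermodular and at most $|J|$. Its critical sets are the subsets of $I$ attached to $J$. Since $2\beta=\lambda/8$, \cref{lem:critical} gives
\begin{equation}\label{eq:attached}
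\sum_{\substack{Q\text{ light,}\\\text{attached to }J}}(2\beta)^{|Q|}
\le\mathbb{E}\sum_{\substack{Q\subseteq I\\\text{attached to }J}}2^{-|Q|}\le2^{|J|}.
\end{equation}

Let $F_m(J)$ be the sum of $\beta^{|Q_1|+\dots+|Q_m|}$ over all sequences of light sets, possibly empty, in which $Q_1$ is attached to $J$ and each later set is attached to its predecessor. We claim that $F_m(J)\le2^{|J|}$. This holds for $F_0(J)=1$, and by induction and \eqref{eq:attached},
\[F_m(J)=\sum_{Q_1}\beta^{|Q_1|}F_{m-1}(Q_1)\le\sum_{Q_1}(2\beta)^{|Q_1|}\le2^{|J|}.\]
Distinct sets that are tame at $a$ give distinct sequences for $J=\{a\}$, once the layerings are padded with empty sets to a common length. The lemma follows.
\end{proof}

\begin{proof}[Proof of \cref{thm:structure}, item 1]
Starting from $M$, contract a heavy set of the current matroid for as long as one exists. At every stage the union $U$ of the contracted sets is independent, and
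\begin{equation}\label{eq:budget}
1\le Z(M/U)\le2^{-|U|}Z(M)\le2^{-|U|}(1+\lambda)^n\le2^{2\lambda n-|U|}.
\end{equation}
Hence $|U|\le\delta n$. At the end every independent set is light, so by \cref{lem:layer} every connected set is tame at each of its elements. In \cref{lem:tame} the singleton $\{a\}$ contributes $1$. For $w\ge2$ there are therefore at most $\beta^{-(w-1)}=(32/\delta)^{w-1}$ connected sets of size $w$ containing $a$.
\end{proof}

We do not know how to search over all heavy sets efficiently, and a particular connected set may be exponentially unlikely to appear in a sample. The next lemma shows that the behaviour of a typical sample still controls the number of connected sets of every size. Its proof adds a set to a random sample and counts the ways to recover it, an idea from the spread lemmas of~\cite{ALWZ21,FKNP21}.

A \emph{$\theta$-sample} contains each element independently with probability $\theta$. Call a set $X$ \emph{good} if every component of $X$ is tame at each of its elements.

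\begin{lemma}\label{lem:plant}
If a $\theta$-sample of $N$ is good with probability at least $\frac12$, then $N$ is $\Delta$-bounded, where
\[\Delta=8\big(4e(A+1)\big)^2/\theta,\qquad A=\lceil\log_2(4/\theta)\rceil.\]
\end{lemma}
\begin{proof}
Fix an element $x$ and an integer $w\ge2$, and let $\calK$ be the family of connected sets of size $w$ containing $x$. Write $\pi(X)$ for the probability that a $\theta$-sample equals $X$. For $K\in\calK$, call the pair $(K,X)$ \emph{admissible} if $X$ is good and the following holds:
\begin{quote}
$(*)$ If $D_1,\dots,D_j\subseteq X\cup K$ are pairwise disjoint, and each is tame at some element of $K$, then $\sum_i|D_i|\le Aw$.
\end{quote}

\emph{Admissible pairs are common.} Fix $K$. By \cref{lem:tame}, the sum of $\prod_i\beta^{|D_i|}$ over all families of disjoint sets, each tame at an element of $K$, is at most $(1+2\beta)^w\le2^w$. A family of total size $s$ lies in $X\cup K$ with probability at most $\theta^{s-w}=\theta^{-w}2^{-s}\beta^s$. So $(*)$ fails with probability at most $\theta^{-w}2^{-Aw}2^w\le2^{-w}\le\frac14$. Summing over $K$,
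\begin{equation}\label{eq:adm}
\sum_{(K,X)\text{ admissible}}\pi(X)\ge|\calK|/4.
\end{equation}

\emph{Few sets have the same image.} Define the \emph{image} of $(K,X)$ to be $Y=X\cup(K-x)$. We claim that at most $(4e(A+1))^w$ sets $K$ occur in admissible pairs with a given image $Y$.

Fix one such pair $(K_0,X_0)$. For a collection $\calS$ of components of $X_0$, put $f(\calS)=\lc(\bigcup\calS,K_0)$. This function is nondecreasing and at most $w$. It is supermodular because rank is additive over components.

Let $(K,X)$ be any admissible pair with image $Y$. Then $K\setminus K_0\subseteq X_0$. Let $\calS$ be the collection of components of $X_0$ that meet $K\setminus K_0$, so that $|\calS|\le w$. These components are disjoint subsets of $Y\subseteq X\cup K$. Each is tame at an element of $K$, because $X_0$ is good. By $(*)$ for the pair $(K,X)$, we get $|\bigcup\calS|\le Aw$.

Moreover, $\calS$ is critical for $f$. To see this, take $D\in\calS$, and put $W=\bigcup(\calS-D)$ and $P=D\cap(K\setminus K_0)$. The set $P$ is nonempty and misses $x$, and $K\setminus P\subseteq W\cup K_0$. Since $K$ is connected,
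\[f(\calS)-f(\calS-D)=\lc(D,W\cup K_0)\ge\lc(P,K\setminus P)\ge1.\]
By \cref{lem:critical} there are at most $4^w$ critical collections with at most $w$ members. Given $\calS$, the set $K$ is a $w$-subset of $K_0\cup\bigcup\calS$, which leaves at most $\binom{(A+1)w}{w}\le(e(A+1))^w$ choices. This proves the claim.

\emph{Conclusion.} Given $K$ and $Y$, there are at most $2^{w-1}$ choices of $X$, and each satisfies $\pi(X)\le\theta^{-(w-1)}\pi(Y)$. Grouping the sum in \eqref{eq:adm} by image and using $\sum_Y\pi(Y)=1$, we obtain
\[|\calK|\le4\,(2/\theta)^{w-1}\big(4e(A+1)\big)^w\le\Delta^{w-1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of \cref{thm:structure}, item 2]
We use the following algorithm.

\medskip
\begin{algorithm}[H]
\Input{A rank oracle for $M$; parameters $\delta$ and $\ell$.}
\Output{An independent set $U$.}
$U\leftarrow\emptyset$\;
\Repeat{$U$ has not changed for $\ell$ consecutive rounds}{
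 $N\leftarrow M/U$\;
 Draw a $\theta$-sample $X$ of $N$.\;
 Compute a layering of each component of $X$ from each of its elements.\;
 For each resulting layer $Q=Q_i$ with $i\ge1$, estimate $Z(N/Q)/Z(N)$ within a factor $\sqrt2$.\;
 \If{some layer $Q$ has estimate at most $2^{-|Q|-1/2}$}{
  $U\leftarrow U\cup Q$ for one such $Q$\;
 }
}
\caption{Contracting to a bounded matroid}
\end{algorithm}
\medskip

There are at most $(n+1)\ell$ rounds. By \cref{thm:alov}, the estimates take polynomial time and are all accurate with high probability.

Suppose that they are accurate. Then every contracted layer is heavy, so $|U|\le\delta n$ by \eqref{eq:budget}. A layer whose estimate exceeds the threshold has $Z(N/Q)/Z(N)\ge2^{-|Q|-1}\ge4^{-|Q|}$, so it is light. Hence the sample is good in every round that leaves $U$ unchanged.

The algorithm visits at most $n+1$ matroids. If one of them violates the hypothesis of \cref{lem:plant}, the probability of drawing $\ell$ good samples from it in a row is at most $2^{-\ell}$. So for $\ell=O(\log(n/\zeta))$ the lemma applies to the final matroid, except with probability $\zeta$ in total. Since $\theta=\delta/64$, it gives $\Delta=O(\delta^{-1}\log^2(2/\delta))$.
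\end{proof}

\section{Large Thin Sets (Proof of Main Theorems)}\label{sec:main}

In a bounded matroid, most elements of a sparse random set lie in no conflict. Moreover, the conflicts that do occur are small enough to be listed. The listing step uses random sampling in the manner of information-set decoding~\cite{Pra62}.

Call an element \emph{free} if it lies in no circuit of size less than $1/\alpha$. The free elements can be found in time $n^{O(1/\alpha)}$. They are not loops, and each of them forms an $\alpha$-thin set. For $\alpha=\frac12$, every element other than a loop is free.

\begin{lemma}\label{lem:round}
Fix $\alpha\in(0,1)$, $\epsilon>0$, and $\kappa$ such that $w-1\le\kappa\lfloor\alpha w\rfloor$ for all integers $w\ge1/\alpha$. Let $N$ be a $\Delta$-bounded matroid on $n$ elements, where $\Delta\ge2$ is given, and let $G$ be its set of free elements. In time polynomial in $n$ and $\Delta$, one can find with high probability an $\alpha$-thin set of size at least
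\[\tfrac14\,(6\Delta^{1+\epsilon})^{-\kappa}\,|G|.\]
\end{lemma}
\begin{proof}
Put $B=3\Delta^\epsilon$ and $p=(2B\Delta)^{-\kappa}$, so that the target size is $p|G|/4$. If $p|G|\le4$, output one free element, or the empty set if $G=\emptyset$. Assume from now on that $p|G|>4$.

Let $T$ be a $p$-sample of $G$, and condition on $x\in T$. A conflict of size $w$ containing $x$ contains a circuit through $x$, so $w\ge1/\alpha$. It also contains at least $\lfloor\alpha w\rfloor$ elements of $T$ besides $x$. The expected number of such conflicts is therefore at most
\begin{equation}\label{eq:conflicts}
\Delta^{w-1}\,2^{w-1}\,p^{\lfloor\alpha w\rfloor}\le B^{-(w-1)}.
\end{equation}
The sum over $w\ge2$ is at most $\frac12$. Let $T'$ consist of the elements of $T$ that lie in no conflict of $T$. Then $\mathbb{E}|T'|\ge p|G|/2$. A conflict of $T'$ would be a conflict of $T$ that meets $T'$, so $T'$ is $\alpha$-thin by \cref{lem:basic}.

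Since $|T'|\le n$ and $p|G|>4$, we have $|T'|\ge p|G|/4$ with probability at least $1/n$. We take the best of $m=\lceil n\ln(3/\zeta)\rceil$ independent trials, which reaches this size except with probability $\zeta/3$.

It remains to compute $T'$. Let $L=\lceil\log_B(6nm/\zeta)\rceil$. By \eqref{eq:conflicts}, the probability that some trial has a conflict of size greater than $L$ is at most $2nmB^{-L}\le\zeta/3$. So it suffices to list the connected sets of size at most $L$. Note that
\[2^L\le\Delta^L\le\Delta\,(6nm/\zeta)^{1/\epsilon}.\]

To list them, draw a $\Delta^{-2}$-sample $X$, and test all subsets of those components of $X$ that have at most $2L+1$ elements. A fixed connected set $D$ with $|D|\le L$ lies in $X$ with probability at least $\Delta^{-2L}$. Conditioned on this, a union bound over the connected supersets of $D$ shows that its component is too large with probability at most
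\[\sum_{w\ge2L+2}\Delta^{w-1}\Delta^{-2(w-L)}\le2\Delta^{-3}\le\tfrac12.\]
Thus each sample finds $D$ with probability at least $\Delta^{-2L}/2$. There are at most $2^n$ sets $D$, so $O(\Delta^{2L}(n+\log(3/\zeta)))$ samples find all of them except with probability $\zeta/3$. The total time is polynomial in $n$, $\Delta$ and $1/\zeta$.
\end{proof}

\thmmain*
\begin{proof}
It suffices to treat matroids, and we may assume $r\ge1$. For a matroid with $n'$ elements and rank $r'$, write $\phi=r'(r'/n')^{1+\epsilon}$. First delete all loops, which does not decrease $\phi$. We then proceed in phases.

A phase starts with a loopless matroid $N$ with $n'$ elements and rank $r'\ge1$. Apply the second item of \cref{thm:structure} with $\delta=r'/(4n')$. The resulting matroid $N/U$ has rank at least $3r'/4$ and is $\Delta$-bounded, where $\Delta=O(\delta^{-1}\log^2(2/\delta))$.

If $N/U$ has fewer than $n'/2$ non-loops, delete its loops and start a new phase. This multiplies $\phi$ by at least $(3/4)^{2+\epsilon}\,2^{1+\epsilon}>1$, and it happens at most $\log_2n$ times.

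Otherwise, apply \cref{lem:round} to $N/U$ with $\alpha=\frac12$, with $\epsilon/4$ in place of $\epsilon$, and with $\kappa=2$. This value of $\kappa$ is allowed because $w-1\le2\lfloor w/2\rfloor$. We obtain a $\frac12$-thin set of size
\[\Omega\big(n'\Delta^{-2-\epsilon/2}\big)=\Omega_\epsilon\big(n'\delta^{2+\epsilon}\big)=\Omega_\epsilon(\phi).\]
By \cref{lem:basic} it is thin in the original matroid. Since $\phi$ never decreased, it has the required size.
\end{proof}

If only existence is wanted, we may use the first item of \cref{thm:structure} and take $\epsilon=0$ throughout. So every $n$-element matroid of rank $r$ has a $\frac12$-thin set of size $\Omega(r^2/n)$.

\cormain*
\begin{proof}
(1) We have $\OPT_{1/2}\le r$, and for $r\ge1$ the set from \cref{thm:main} is nonempty. Its ratio is therefore $O(\min\{r,(n/r)^{1+\epsilon}\})$. This is $O(n^{1/2+\epsilon})$, and $n/r=1/(1-R)$.

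(2) Let $M$ be the matroid of the cut space. Obtain $M'$ by deleting the loops and all but one element of each parallel class. This preserves the rank $r$. Deletion in $M$ is edge contraction in the graph, so $M'$ is the matroid of the cut space of a graph in which every nonempty cut has at least three edges. Say this graph has $m'$ edges. In its components with more than one vertex, all degrees are at least $3$. So its cut space has dimension at most $2m'/3$, and $r\ge m'/3$. \Cref{thm:main} now gives a $\frac12$-thin set $T$ of $M'$ of size $\Omega(r)$.

We check that $T$ is thin in $M$. Every cut is a disjoint union of circuits of $M$, so it suffices to consider circuits. A loop misses $T$, and a parallel pair contains at most one element of $T$. In any other circuit, replace each element by the representative of its parallel class. This gives a circuit of $M'$ of the same size that retains all of the elements of $T$.

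(3) Discard the coordinates on which the whole code vanishes, and let $n$ and $r$ refer to the remaining code. Now $[n]$ is cyclic, so every sparsifier has size at least $\max\{n/2,\,n-r\}$. If $r\le n/4$, then $[n]$ is within a factor $4/3$ of the minimum. Otherwise \cref{thm:main} removes at least $c'n$ coordinates for an absolute constant $c'>0$, and the ratio is at most $2-2c'$.
\end{proof}

For general $\alpha$, we must also check that the contraction leaves many elements free.

\thmalpha*
\begin{proof}
Let $M=M(\calC)$, let $U$ be any independent set, and let $G$ be the set of free elements of $M/U$. An element is not free exactly when it lies in a circuit of size at most $g$. Note that $\alpha g<1$, and put $b=1+\alpha/(1-\alpha g)$. We claim that
\begin{equation}\label{eq:free}
|G|\ge s-b|U|.
\end{equation}

First, let $T^*$ be a largest $\alpha$-thin set of $M$, and let $T^-=T^*\setminus(U\cup G)$. Each element of $T^-$ lies in a circuit of $M$ with at most $g$ elements outside $U$. The union of these circuits is a cyclic set that contains $T^-$ and has at most $g|T^-|+|U|$ elements. Hence $|T^-|\le\alpha(g|T^-|+|U|)$. This gives $|T^-|\le(b-1)|U|$, and so $|G|\ge\OPT_\alpha-b|U|$.

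Second, cover the non-free elements of $M/U$ greedily by circuits of size at most $g$, each containing an element outside the earlier ones. Each new circuit raises the nullity of the union. Since $M/U$ has nullity $k$, at most $k$ circuits are used, and $|G|\ge n-|U|-gk$. This proves \eqref{eq:free}.

For each $j\in[n]$, the algorithm applies \cref{thm:structure} with $\delta=j/(2bn)$, followed by \cref{lem:round} with $\kappa=2/\alpha-1$ and $\epsilon=\alpha/2$. It returns the largest set found. This value of $\kappa$ is allowed, because $i=\lfloor\alpha w\rfloor\ge1$ implies
\[w-1<i/\alpha+(1/\alpha-1)\le\kappa i.\]
With high probability all the runs succeed, and their outputs are $\alpha$-thin in $M$ by \cref{lem:basic}. If $s\ge1$, the run with $j=s$ has $|G|\ge s/2$ by \eqref{eq:free}. Since $(1+\epsilon)\kappa=2/\alpha-\alpha/2<2/\alpha$, its output has size $\Omega_\alpha(s\,\delta^{2/\alpha})=\Omega_\alpha(s(s/n)^{2/\alpha})$.
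\end{proof}

\section{Optimality in the Rank-Oracle Model}\label{sec:lower}

We hide many short circuits in a matroid that looks uniform to the algorithm. The rank function is a truncated form of Hrushovski's predimension construction~\cite{Hru93}.

\thmlower*
\begin{proof}
Let $t=n^\epsilon\max\{1,n(r/n)^{1/\alpha}\}$. If $t>r$, then no set of size at least $t$ is thin, and the conclusion follows from correctness on the uniform matroid. So assume $r\ge t\ge n^\epsilon$. Define the constants
\[b=a+4,\qquad u=\lceil(b+2)/\epsilon\rceil,\qquad w=\lceil u/\alpha\rceil-1.\]
Then $\alpha w<u\le w$ and $u/\alpha-w\le1$. Also $r\ge w$ for large $n$.

Let $H$ be a random $w$-uniform hypergraph on $[n]$ in which each edge appears independently with probability $p=n^{-b}(4r)^{-w}$. Write $e(Y)$ for the number of edges inside $Y$. For any fixed $Y$ with $|Y|\le4r$ and any integer $j\ge1$,
\begin{equation}\label{eq:edges}
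\Pr[e(Y)\ge j]\le\big((4r)^wp\big)^j=n^{-bj}.
\end{equation}
Define
\[\rho(X)=\min\Big(\{r\}\cup\big\{|Y|-e(Y):X\subseteq Y,\ |Y|\le4r\big\}\Big).\]

\emph{The function $\rho$ defines a matroid.} By \eqref{eq:edges}, except with probability $\sum_{i\ge1}n^in^{-bi/2}=o(1)$, every $Y$ with $|Y|\le4r$ has $e(Y)\le|Y|/2$. Suppose this holds. Then $\rho$ is nondecreasing, $0\le\rho(X)\le|X|$, and $\rho([n])=r$. Submodularity for a pair $X,X'$ is immediate if either set has value $r$. Otherwise their minimizers $Y,Y'$ have fewer than $2r$ elements each. So $Y\cup Y'$ and $Y\cap Y'$ are allowed in the minima for $X\cup X'$ and $X\cap X'$, and we use the submodularity of $|Y|-e(Y)$. Thus $\rho$ is the rank function of a matroid $M_H$ of rank $r$.

\emph{A fixed query looks uniform.} Fix $X$ with $|X|\le r$. If $\rho(X)<|X|$, then for some $j\ge0$ there is a set $Y\supseteq X$ with $|Y|\le4r$, $|Y\setminus X|=j$ and $e(Y)\ge j+1$. This has probability at most
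\begin{equation}\label{eq:query}
\sum_{j\ge0}n^j\,n^{-b(j+1)}\le2n^{-b}.
\end{equation}
For a larger $X$, apply this to a subset of size $r$. So any fixed $X$ has $\rho(X)=\min\{|X|,r\}$ except with probability $2n^{-b}$.

\emph{A fixed large set is not thin.} Fix $T$ with $|T|\ge t$. There are $\Omega(t^un^{w-u})$ sets of size $w$ with at least $u$ elements in $T$. The expected number of edges among them is
\[\Omega\big(n^{-b}(t/n)^u(n/r)^w\big)=\Omega\big(n^{\epsilon u-b}(r/n)^{u/\alpha-w}\big)=\Omega(n).\]
So such an edge exists with probability $1-o(1)$. Condition on the first one, $F$, in a fixed order. The other edges are still independent, and each has probability at most $p$.

We have $\rho(F)\le w-1$. Suppose that $\rho(F-x)<w-1$ for some $x\in F$, and let $Y$ attain the minimum. Whether or not $x\in Y$, the set $Y$ contains at least $|Y\setminus F|+1$ edges other than $F$. As in \eqref{eq:query}, this has probability at most $4wn^{-b}$. So with probability $1-o(1)$, the set $F$ is a circuit of $M_H$ with $|T\cap F|\ge u>\alpha|F|$.

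\emph{Conclusion.} Suppose that on the uniform matroid the algorithm outputs a set of size at least $t$ with probability at least $1/2$. Fix random choices for which it does so. This fixes at most $n^a$ queries and an output $T$. With probability $1-o(1)$ over $H$, the function $\rho$ defines a matroid, it agrees with the uniform matroid on all these queries, and $T$ is not thin in it. In that case the algorithm also outputs $T$ on $M_H$, and errs. By averaging, there is a matroid $M_H$ on which it errs with probability at least $1/2-o(1)>1/3$. This is a contradiction.
\end{proof}

\end{document}
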